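\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hn}{\mathcal{H}_0}

\begin{document}
\begin{center}
{\bf\Large The Limiting Minimax Power of Strong Family-Wise Error Control\\ for Exchangeable Normal Statistics with Sparse Alternatives}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hiltunen and Rho sharpen Bonferroni's correction for $n$ standardized normal statistics by estimating their common correlation $\rho$. This paper determines how much more power is available to any procedure that controls the family-wise error rate for every mean vector. Power here is the worst-case probability of identifying a given signal with no false rejection, when at most $k$ means are non-zero. For fixed $\rho\in(0,1)$, $\limsup k/n<1/2$, and signals of size $\sqrt{2(1-\rho)\ln n}+h$, we find the exact limit of the optimal power. It depends on the sparsity through $a=\lim \ln(n/k)/\sqrt{2\ln n}$, and it equals the power of an oracle who observes the common factor if and only if $a=\infty$. The bound holds even when $\rho$ and $k$ are known. It is attained by a procedure that knows neither and controls the family-wise error rate for every $n\ge3$.\\
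\textit{key words}: Bonferroni's correction, Exchangeable, Factor adjustment, Minimax power, Strong control.
\end{abstract}

\section{Introduction}

Bonferroni's correction loses power when test statistics are positively correlated. For standard normal statistics with a known common correlation $\rho$, Gupta, Nagel and Panchapakesan (1973) give the exact critical value of the maximum. Hiltunen and Rho (2026) take its two-sided version and plug in an estimate of $\rho$ based on the sample variance. They show that the resulting test is asymptotically valid under the global null, and they report gains in power under sparse alternatives. They also observe that it identifies few of the individual signals, and they ask for a better selection rule. Datta and Dey (2025) study a similar one-sided rule.

There is an obvious source of further power. Exchangeable normal statistics share one random shift, the common factor. The critical value above contains an allowance for this shift, although under a sparse alternative the shift can be estimated and subtracted. Such factor adjustments are common in work on the false discovery rate (FDR); see Friguet, Kloareg and Causeur (2009) and Fan, Han and Gu (2012). Plain subtraction, however, destroys strong control of the family-wise error rate (FWER), that is, control for every mean vector. If most means share a large non-zero value, it is the true nulls that stand out.

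In this paper, we find exactly how much of the common factor can be removed under strong control, as $n\to\infty$ with $\rho\in(0,1)$ fixed. We allow $k$ non-zero means with $\limsup k/n<1/2$, and we measure the worst-case probability of identifying a signal with no false rejection. The whole factor can be removed if $\ln(n/k)/\sqrt{\ln n}\to\infty$, as for $k=n^{0.99}$. If this ratio tends to zero, as for $k=n/(\ln n)^{100}$, essentially the only gain over the known-$\rho$ critical value is to replace a two-sided normal quantile by a one-sided one. An explicit formula covers the range in between. One procedure attains it throughout, so not knowing $\rho$ or $k$ costs nothing in the limit.

The closest earlier results concern the FDR. Carpentier, Delattre, Roquain and Verzelen (2021) justify factor adjustment when all effects are known to have the same sign. Roquain and Verzelen (2022) allow arbitrary non-null distributions. They show that an oracle who knows the null distribution can be mimicked if $k\ll n/\ln n$ but not if $k\gg n/\ln n$, and that a procedure which is valid in the dense regime cannot mimic it in the sparse regime. In our mean-shift model the two aims can be reconciled, and the boundary lies at a different scale. For the equicorrelated model, Kotekal and Gao (2021) give rates for testing the global null with known $\rho$, and Kotekal and Gao (2024) give rates for estimating the null location and variance when $k<n/2$. We know of no earlier determination of the optimal power under strong FWER control in this sparse setting.

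Our procedure borrows three ideas. It maximizes over a confidence set for nuisance parameters (Berger and Boos, 1994). It bounds the common factor by an interval of Pratt's (1961) type. It screens candidate nulls with the empirical characteristic function, following Jin and Cai (2007) and, most closely, the confidence intervals of Wang, Chai and Gao (2026). The main new step is a sharp enough bound on the number of true nulls that can be hidden away from the bulk of the data when $\rho$ is unknown.

Section \ref{sec:method} describes the procedure and states the theorems. Section \ref{sec:power} compares limiting powers, and Section \ref{sec:conclusion} lists what remains open. All proofs are in Appendix \ref{app}, and Appendix \ref{app:table} has numerical values.

\section{Method}\label{sec:method}

Let $n\ge3$, $\bm\mu\in\mathbb R^n$ and $\rho\in[0,1)$. We observe
$$X_j=\mu_j+W+\sigma Z_j,\qquad W=\sqrt\rho\,Z_0,\qquad \sigma=\sqrt{1-\rho},\qquad j=1,\dots,n,$$
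where $Z_0,\dots,Z_n$ are independent standard normal variables. The true nulls are $\Hn=\{j:\mu_j=0\}$. A procedure $R$, possibly randomized, returns the set of rejected indices, and its FWER is $P_{\bm\mu,\rho}(R\cap\Hn\neq\emptyset)$. Throughout, $\alpha\in(0,1/2)$ is fixed, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$b=\sqrt{2\ln n}.$$

Let $\Theta(k)$ be the set of vectors with at most $k$ non-zero entries. The \emph{power} and the \emph{ordinary power} of $R$ against signals of size $t$ are
$$\Pi_n(R)=\inf P_{\bm\mu,\rho}(j\in R,\ R\cap\Hn=\emptyset),\qquad \Pi_n^+(R)=\inf P_{\bm\mu,\rho}(j\in R).$$
Both infima run over $\bm\mu\in\Theta(k)$ and indices $j$ with $|\mu_j|\ge t$. The first measure gives no credit for rejecting everything with probability $\alpha$. Power is studied in the following regime.

\begin{assumption}\label{ass}
The numbers $\rho\in(0,1)$ and $h\in\mathbb R$ are fixed, $t=\sigma b+h$, and $k=k_n\ge1$ satisfies
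$$\limsup_{n\to\infty}\frac kn<\frac12,\qquad \frac{\ln(n/k)}{\sqrt{2\ln n}}\xrightarrow[n\to\infty]{}a\in[0,\infty].$$
\end{assumption}

Our procedure does not plug in an estimate of $\rho$, for the following reason. Suppose the means are independent $N(0,\delta)$ draws and the correlation is $\rho+\delta$. The law of $X$ is then within $O(\delta)$, in total variation, of the global null with correlation $\rho$. With $\delta$ of order $1/b$, the two correlations give critical values that differ by a constant. We therefore keep every explanation of the data that cannot be ruled out.

Write $\widehat\varphi(s)=n^{-1}\sum_je^{\ii sX_j}$, and let $\varphi_G$ be the characteristic function of a probability measure $G$. To locate the bulk of the data, put
$$\Lambda(x)=\text{Lebesgue measure of }\big\{s\in[0,b/2]:\ \mathrm{Re}\,(e^{-\ii sx}\widehat\varphi(s))<0\big\}.$$
Let $\widehat W$ be the observation $X_j$ that minimizes $\Lambda(X_j)$, with ties going to the smallest index. Set $\gamma=\alpha/(4\ln n)$ and $z=z_{\alpha-2\gamma}$.

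A triple $(\tau,w,m)\in(0,1]\times\mathbb R\times\{1,\dots,n\}$ is a candidate for $(\sigma,W,|\Hn|)$. Call it \emph{plausible} if
\begin{equation}\label{P1}\tag{P1}
\min\Big(\widehat W-\frac{2\pi}b,\,-z\sqrt{1-\tau^2}\Big)\le w\le\max\Big(\widehat W+\frac{2\pi}b,\,z\sqrt{1-\tau^2}\Big)
\end{equation}
and there is a probability measure $G$ on $\mathbb R$ with
\begin{equation}\label{P2}\tag{P2}
G(\{w\})\ge\frac mn,\qquad \frac{\tau}{2b}\int_{-b/\tau}^{b/\tau}\Big|\widehat\varphi(s)-e^{-\tau^2s^2/2}\varphi_G(s)\Big|\,ds\le\frac{1+\sqrt{2\ln(1/\gamma)}}{\sqrt n}.
\end{equation}
The procedure rejects the statistics that lie too far out for every plausible triple:\footnote{The event $\{j\notin R^*\}$ is a projection of a Borel set, so it is universally measurable.}
$$R^*=\Big\{j:\ |X_j-w|>\tau\sqrt{2\ln(m/\gamma)}\ \text{ for all plausible }(\tau,w,m)\Big\}.$$
It uses only $X$ and $\alpha$. Theorem \ref{thm1} gives its validity, with no sparsity condition and no limit.

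\begin{theorem}\label{thm1}
For every $n\ge3$, $\bm\mu\in\mathbb R^n$ and $\rho\in[0,1)$, we have $P_{\bm\mu,\rho}(R^*\cap\Hn\ne\emptyset)\le\alpha$.
\end{theorem}

Its limiting power is the bivariate normal probability
$$\Gamma(a,h)=P\Big(h+\sigma Z_1>\max\big\{0,\ \sqrt\rho\,(z_\alpha-Z_0)-\sigma a\big\}\Big),\qquad \Gamma(\infty,h)=\Phi(h/\sigma).$$

\begin{theorem}\label{thm2}
Under Assumption \ref{ass}, $\ \liminf_{n\to\infty}\Pi_n(R^*)\ge\Gamma(a,h)$.
\end{theorem}

Theorem \ref{thm3} shows that no procedure does better, even one that is told $\rho$, $k$ and $t$.

\begin{theorem}\label{thm3}
Let Assumption \ref{ass} hold, and let $R_n$ be procedures with $P_{\bm\mu,\rho}(R_n\cap\Hn\ne\emptyset)\le\alpha$ for all $\bm\mu\in\mathbb R^n$ at this one value of $\rho$. Then
$$\limsup_{n\to\infty}\Pi_n(R_n)\le\Gamma(a,h),\qquad \limsup_{n\to\infty}\Pi^+_n(R_n)\le\Gamma(a,h)+\alpha\,\Phi(-h/\sigma).$$
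\end{theorem}

Under Assumption \ref{ass}, the optimal power therefore converges to $\Gamma(a,h)$, whether or not $\rho$ is known. The optimal ordinary power is determined to within $\alpha\Phi(-h/\sigma)$.

The formula has a simple reading. For finite $a$ we have $\sqrt{2\ln k}=b-a+o(1)$, so $\Gamma(a,h)$ is the limiting probability that a positive signal satisfies both
$$X_j-W>\sigma\sqrt{2\ln n}\qquad\text{and}\qquad X_j>\sigma\sqrt{2\ln k}+\sqrt\rho\,z_\alpha .$$
The first is Bonferroni's rule for $n$ factor-adjusted statistics. The second is the one-sided rule of Gupta et al.\ (1973) for only $k$ unadjusted statistics. It guards against the possibility that the $k$ statistics outside the bulk are the true nulls.

\section{Power Studies}\label{sec:power}

The comparisons below are limits under Assumption \ref{ass}. No simulations were run.

The first comparison is with an oracle who observes $W$, knows $\rho$, and rejects when $|X_j-W|>\sigma b$. Its FWER tends to zero and its power tends to $\Phi(h/\sigma)$. Since $\Gamma(a,h)$ is strictly increasing in $a$, a procedure with strong control can match this power if and only if $a=\infty$. The same holds for the ordinary power when $h$ is large, given $a$. Indeed, $1-\Gamma(a,h)\ge\Phi(\sqrt\rho z_\alpha-\sigma a-h)$, and for finite $a$ this exceeds $(1+\alpha)\Phi(-h/\sigma)$ for large $h$ because $\sigma<1$.

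The second comparison is with procedures that need only control the FWER on $\Theta(k)$. By Lemma \ref{lem1}, the known-$\rho$ rule $|X_j-\widehat W|>\sigma b+2\pi/b$ has vanishing FWER there and matches the oracle for every $a$. The loss $\Phi(h/\sigma)-\Gamma(a,h)$ is thus entirely the price of strong control.

The last comparison is with the procedure of Hiltunen and Rho (2026). Under the global null, $\max_j|X_j|=\sigma b+\sqrt\rho|Z_0|+o_P(1)$ uniformly in $\rho$, so the exact critical value is $\sigma b+\sqrt\rho z_{\alpha/2}+o(1)$. With a single signal of size $t$, their estimator is $\sqrt n$-consistent, and the signal is identified with limiting probability $\Phi(h-\sqrt\rho z_{\alpha/2})$. On the other hand,
\begin{equation}\label{eq:gamma0}
0\le\Phi(h-\sqrt\rho z_\alpha)-\Gamma(0,h)\le\alpha\,\Phi(-h/\sigma),
\end{equation}
because the difference is the probability of an event contained in $\{h+\sigma Z_1\le0,\ Z_0>z_\alpha\}$. So their critical value is not far from optimal when $a=0$, but it can be far from optimal under the very sparse alternatives that motivate it. For $\alpha=0.05$ and $\rho=0.9$, a single signal that $R^*$ identifies with limiting probability $0.95$ is identified by their procedure with limiting probability $0.09$. See Table \ref{tab}.

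\section{Conclusion}\label{sec:conclusion}

For fixed $\rho\in(0,1)$ and $\limsup k/n<1/2$, we found the best limiting worst-case probability of identifying a signal without a false rejection under strong FWER control. One procedure attains it without knowing $\rho$ or $k$. The transition takes place at $k=n\exp(-a\sqrt{2\ln n})$.

Several questions remain. The procedure $R^*$ is valid for every $n\ge3$, but its optimality is asymptotic and its error terms decay slowly. It also requires a convex feasibility check for each triple, so a simpler version tuned to moderate $n$ would be useful. We have not treated $\rho\to1$ or $k\ge n/2$, nor closed the gap $\alpha\Phi(-h/\sigma)$ for the ordinary power. Finally, Theorem \ref{thm3} uses FWER control at mean vectors with negative entries, so it does not apply when all means are known to be non-negative.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
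\item Abramowitz, M. and I. A. Stegun (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.
\item Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49. arXiv:1809.08330.
\item Datta, S. and M. Dey (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.
\item Fan, J., X. Han and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.
\item Friguet, C., M. Kloareg and D. Causeur (2009). A factor model approach to multiple testing under dependence. \emph{J. Amer. Statist. Assoc.} 104, 1406--1415.
\item Gupta, S. S., K. Nagel and S. Panchapakesan (1973). On the order statistics from equally correlated normal random variables. \emph{Biometrika} 60, 403--413.
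\item Hiltunen, C. and Y. Rho (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.
\item Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jin, J. and T. T. Cai (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 495--506.
\item Kotekal, S. and C. Gao (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\item Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.
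\item Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50. arXiv:1912.03109.
\item Wang, Q., S. Chai and C. Gao (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\end{list}

\appendix
\section{Proofs}\label{app}

Let $G_0$ be the empirical distribution of $W+\mu_1,\dots,W+\mu_n$, and put $\varphi_0(s)=e^{-\sigma^2s^2/2}\varphi_{G_0}(s)$. Given $W$, the variable $\widehat\varphi(s)$ is an average of $n$ independent terms of modulus one, and its mean is $\varphi_0(s)$. Hence
\begin{equation}\label{eq:mean}
E\big[\,|\widehat\varphi(s)-\varphi_0(s)|\ \big|\ W\big]\le n^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume $m_0=|\Hn|\ge1$. A false rejection requires that the true triple $(\sigma,W,m_0)$ violates \eqref{P1}, or violates \eqref{P2}, or that $|Z_j|>\sqrt{2\ln(m_0/\gamma)}$ for some $j\in\Hn$. The last event has probability at most $\gamma$, since $P(|Z_j|>x)\le e^{-x^2/2}$.

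For \eqref{P2}, take $G=G_0$ and condition on $W$. The normalized integral has mean at most $n^{-1/2}$ by \eqref{eq:mean}, and changing one observation changes it by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by more than $u$ with probability at most $e^{-nu^2/2}$. So \eqref{P2} fails with probability at most $\gamma$.

Condition \eqref{P1} can fail only on
$$\{\widehat W-W<0,\ Z_0>z\}\cup\{\widehat W-W>0,\ Z_0<-z\}.$$
Adding a constant to every observation adds the same constant to $\widehat W$. Thus $\widehat W-W$ is a function of $Z_1,\dots,Z_n$ and is independent of $Z_0$. The union therefore has probability at most $1-\Phi(z)=\alpha-2\gamma$. The three bounds add up to $\alpha$.
\end{proof}

From here to the end of the proof of Theorem \ref{thm2}, Assumption \ref{ass} holds, $\epsilon=k/n$, and all statements are uniform in $\bm\mu\in\Theta(k)$. Fix $\bar\epsilon<1/2$ with $\epsilon\le\bar\epsilon$ for large $n$, and define
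$$E_n=\Big\{\int_{-b^2}^{b^2}|\widehat\varphi(s)-\varphi_0(s)|\,ds\le n^{-0.45},\quad \min_j|X_j-W|\le b^{-2}\Big\}.$$

\begin{lemma}\label{lem1}
We have $P(E_n)\to1$. For large $n$, $|\widehat W-W|<2\pi/b$ on $E_n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
The first claim follows from \eqref{eq:mean}, Markov's inequality, and the presence of at least $n/2$ true nulls.

The number $e^{-\ii sW}\varphi_{G_0}(s)=n^{-1}\sum_je^{\ii s\mu_j}$ lies in the closed disc with center $1-\bar\epsilon$ and radius $\bar\epsilon$. This disc is a compact subset of the open right half-plane. For $s\in[0,b/2]$ we have $e^{\sigma^2s^2/2}\le n^{1/4}$. On $E_n$, therefore, $e^{\sigma^2s^2/2}e^{-\ii sW}\widehat\varphi(s)$ is within $n^{-0.1}$ of the disc, except on a set of $s\in[0,b/2]$ of measure at most $n^{-0.1}$. Outside that set, for large $n$,
$$\widehat\varphi(s)\ne0\qquad\text{and}\qquad\big|\arg\big(e^{-\ii sW}\widehat\varphi(s)\big)\big|<\pi/2-c,$$
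where $c\in(0,\pi/2)$ depends only on $\bar\epsilon$.

If $|x-W|\le b^{-2}$, then $s|x-W|\le c$ on $[0,b/2]$, and so $\Lambda(x)\le n^{-0.1}$. If $|x-W|\ge2\pi/b$, then $s|x-W|$ runs over an interval that starts at $0$ and has length at least $\pi$. It lies in $[\pi-c,\pi]$ modulo $2\pi$ for at least a fraction $c/(3\pi)$ of the values of $s$, and so $\Lambda(x)\ge cb/(6\pi)-n^{-0.1}$. Some observation is of the first kind, so the minimizer is not of the second kind.
\end{proof}

The next two lemmas supply a non-negative function that uses only low frequencies and yet rises steeply. Define
$$S(x)=\frac2\pi\int_0^x\sqrt{\frac{1-u}{u}}\,du\quad(0\le x\le1),\qquad S(x)=0\quad(x<0),\qquad S(x)=1\quad(x>1).$$
This function is continuous on $\mathbb R$ and concave on $[0,\infty)$.

\begin{lemma}\label{lem2}
For every $L\ge\pi$ there is a function $F_L(x)=\int_{-2L/\pi}^{2L/\pi}e^{\ii sx}\kappa_L(s)\,ds$ with $|\kappa_L|\le e^L$ such that
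$$0\le F_L(x)\le e^{LS(x)}\quad(x\in\mathbb R),\qquad F_L(x)\ge L^{-4}e^{LS(x)}\quad(0\le x\le1).$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
Let $\lambda=L/\pi\ge1$ and
$$g(x)=\frac{\sinh(L/2)}{L}\int_{-1}^1e^{\ii\lambda xu}\,\omega(u)\,du,\qquad \omega(u)=\Big(\frac{1-u}{1+u}\Big)^{\ii\lambda/2}.$$
Up to scaling, $xg(x)$ is the regular Coulomb wave function of order zero (Abramowitz and Stegun, 1964, Chapter 14). We derive the facts that we need.

The function $g$ is real because $\omega(-u)=\overline{\omega(u)}$. The beta integral gives $\int_{-1}^1\omega=2B(1+\ii\lambda/2,1-\ii\lambda/2)=L/\sinh(L/2)$, so $g(0)=1$. Since $|\omega|=1$ and $\sinh(L/2)/L\le e^{L/2}/2$, we can write $g(x)=\int_{-\lambda}^{\lambda}e^{\ii sx}\kappa(s)\,ds$ with $|\kappa|\le e^{L/2}/(2\lambda)$. Put $F_L=g^2$ and $\kappa_L=\kappa*\kappa$. Then $|\kappa_L|\le e^L$ and $0\le F_L\le e^L$, which proves the upper bound for $x\ge1$.

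Integration by parts gives
$$x(g''+\lambda^2g)=\frac{\sinh(L/2)}{L}\,\ii\lambda\int_{-1}^1e^{\ii\lambda xu}\big((1-u^2)\omega(u)\big)'\,du.$$
As $((1-u^2)\omega)'=-2u\omega-\ii\lambda\omega$, this says
\begin{equation}\label{eq:ode}
xg''+2g'=\lambda^2(1-x)g.
\end{equation}
For $x\le0$, equation \eqref{eq:ode} yields
$$\frac{d}{dx}\Big[g^2+\frac{x\,(g')^2}{\lambda^2(x-1)}\Big]=\frac{(3-4x)(g')^2}{\lambda^2(1-x)^2}\ge0.$$
The bracket equals $1$ at $x=0$, and its second term is non-negative. Hence $F_L(x)\le1$ for $x\le0$.

On $(0,1)$, let $f=xg$, $q=\lambda\sqrt{(1-x)/x}$ and $V(x)=\int_0^xq=LS(x)/2$. By \eqref{eq:ode}, $f''=q^2f$ with $f(0)=0$ and $f'(0)=1$. So $f$ is positive and convex, and $f(x)\ge x$. Let $\Delta=f'-qf$. Then $\Delta(0+)=1$ and $(e^V\Delta)'=-q'fe^V\ge0$, so $\Delta>0$. It follows that
$$(fe^{-V})'=\Delta e^{-V}>0,\qquad (f'e^{-V})'=-q\Delta e^{-V}<0.$$
The second inequality gives $f'\le e^V$. Hence $f(x)\le xe^{V(x)}$, and $F_L\le e^{LS}$ on $[0,1]$.

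For the lower bound, note that $V(\lambda^{-2})\le2$. For $x\in[\lambda^{-2},1]$, the first inequality gives $g(x)\ge f(x)\ge\lambda^{-2}e^{V(x)-2}$. For $x\in[0,\lambda^{-2}]$, the same bound on $g$ holds because $g\ge1$. Squaring and using $e\lambda\le L$ completes the proof.
\end{proof}

\begin{lemma}\label{lem3}
For every $d\ge0$ there are $r\in[0,1]$ and $c\ge0$ such that $U(x)=S(x-r)-c$ satisfies $U(1)=1-d/2$, $U(0)\le0$, and $2d\,U(x)\le x^2$ for all $x\in\mathbb R$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem3}]
Any such $U$ is non-positive on $(-\infty,r]$, so the inequalities need checking only for $x>r$. We use
$$1-S(1/4)=\frac23-\frac{\sqrt3}{2\pi}=0.3910\ldots<0.3926\ldots=\frac\pi8.$$

Suppose first that $d/2\le1-S(1/4)$. Take $c=0$ and $r\in[0,3/4]$ with $1-S(1-r)=d/2$. We have
$$1-S(1-r)=r^{3/2}\cdot\frac2\pi\int_0^1\sqrt{\frac{u}{1-ru}}\,du.$$
The integral increases with $r$, so comparison with $r=3/4$ gives
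$$\frac d2\le\frac\pi8\Big(\frac{4r}3\Big)^{3/2}=\frac{\pi}{3\sqrt3}\,r^{3/2}.$$
Also $S(u)\le(4/\pi)\sqrt u$ for $u>0$. For $x=r+u$, the inequality of arithmetic and geometric means gives
$$2d\,U(x)\le16\sqrt{u\,(r/3)^3}\le(u+r)^2=x^2.$$

Now suppose that $d/2>1-S(1/4)$. Since $S'(1/4)=2\sqrt3/\pi>1$, there is $u_*\in(1/4,1)$ with $S'(u_*)=1$. Take $r=1-u_*$ and $c=S(u_*)-1+d/2>0$. Then $U(1)=1-d/2$ and $U'(1)=1$. By concavity, $U(x)\le x-d/2\le x^2/(2d)$ for $x>r$.
\end{proof}

\begin{lemma}\label{lem4}
Fix $K,\eta>0$. For large $n$, on $E_n\cap\{|W|\le K\}$, every plausible triple satisfies
$$w+\tau\sqrt{2\ln(m/\gamma)}\le\sigma b+\max\{W,\ \sqrt\rho\,z_\alpha-\sigma a\}+2\eta.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem4}]
Constants $C$ and all $o(\cdot)$ terms below are uniform over the event and over plausible triples. Put $A=\ln(n/m)/b\ge0$. Since $\ln(1/\gamma)=o(b)$ and $\sqrt{b^2+x}\le b+x/(2b)$,
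\begin{equation}\label{eq:end}
w+\tau\sqrt{2\ln(m/\gamma)}\le w+\tau b-\tau A+o(1).
\end{equation}
By \eqref{P1} and Lemma \ref{lem1},
\begin{equation}\label{eq:w}
w\le\max\big\{W+4\pi/b,\ z\sqrt{1-\tau^2}\big\}\le K_1
\end{equation}
for a constant $K_1$. If $\tau\le\sigma-(K+K_1+1)/b$, the right side of \eqref{eq:end} is at most $\sigma b+W$, and we are done. So assume $\tau>\sigma-(K+K_1+1)/b$. For the measure $G$ in \eqref{P2}, the definition of $E_n$ then gives
\begin{equation}\label{eq:close}
\int_{-b/\tau}^{b/\tau}\Big|e^{-\tau^2s^2/2}\varphi_G(s)-e^{-\sigma^2s^2/2}\varphi_{G_0}(s)\Big|\,ds\le2n^{-0.45}.
\end{equation}

\emph{Step 1: the candidate variance.} By \eqref{eq:close}, the integrand is at most $n^{-0.45}$ at some $s\in[b/4,b/2]$. At this point $|\varphi_G|\le1$, $|\varphi_{G_0}|\ge1-2\epsilon$ and $e^{\sigma^2s^2/2}\le n^{1/4}$. Hence $e^{-(\tau^2-\sigma^2)s^2/2}\ge1-2\epsilon-n^{-0.2}$. Since $\epsilon\le\bar\epsilon<1/2$,
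\begin{equation}\label{eq:tau}
(\tau^2-\sigma^2)b^2\le C(\epsilon+n^{-0.2}).
\end{equation}
In particular, $|\tau-\sigma|\le C/b$. Put $\delta=\max(\sigma^2-\tau^2,0)$ and $D=\delta b/\sigma^2$, so that $0\le D\le C$. Using \eqref{eq:tau} if $\tau>\sigma$, and $\sqrt{1-x}\le1-x/2$ otherwise, we get
\begin{equation}\label{eq:taub}
\tau b\le\sigma b-\sigma D/2+o(1).
\end{equation}

\emph{Step 2: removing the noise.} Let $T=2b/(\pi\sigma)$. For large $n$ we have $T\le b/\tau$ and
$$e^{\tau^2T^2/2}=n^{4/\pi^2+o(1)}\le n^{0.41}.$$
Multiply the integrand of \eqref{eq:close} by $e^{\tau^2s^2/2}$ on $[-T,T]$. If $\tau>\sigma$, then \eqref{eq:tau} gives $|e^{(\tau^2-\sigma^2)s^2/2}-1|\le C(\epsilon+n^{-0.2})$ on this interval. Whatever the sign of $\tau-\sigma$, we obtain
\begin{equation}\label{eq:deconv}
\int_{-T}^{T}\Big|\varphi_G(s)-e^{-\delta s^2/2}\varphi_{G_0}(s)\Big|\,ds\le Cb\,(\epsilon+n^{-0.04}).
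\end{equation}

\emph{Step 3: the number of hidden nulls.} Let $y=\max(w-W,0)/\sigma$ and $v=\min(y,a)$. Both are bounded, by \eqref{eq:w}. We claim that for large $n$
\begin{equation}\label{eq:A}
A\ge v-D/2-\eta.
\end{equation}
This is trivial if $v\le\eta$, so let $v>\eta$. Put $L=vb$ and $d=D/v$. Take $r$, $c$ and $U$ from Lemma \ref{lem3}, and define
$$H(x)=e^{-Lc}\,F_L\Big(\frac{x-W}{\sigma y}-r\Big).$$
Since $w=W+\sigma y$ and $1-r\in[0,1]$, Lemma \ref{lem2} gives
\begin{equation}\label{eq:H}
0\le H(W+\sigma yu)\le e^{LU(u)}\le e^L\quad(u\in\mathbb R),\qquad H(w)\ge L^{-4}e^{b(v-D/2)}.
\end{equation}
Moreover $2L/(\pi\sigma y)\le T$, so $H(x)=\int_{-T}^Te^{\ii sx}\kappa_H(s)\,ds$ with $|\kappa_H|\le\sigma ye^L\le Ce^L$.

Let $\xi$ be a standard normal variable, and let $E_\xi$ average over $\xi$ alone. By \eqref{eq:deconv}, and because at most $\epsilon n$ means are non-zero,
\begin{align*}
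\frac mnH(w)\le\int H\,dG&\le\frac1n\sum_{j=1}^nE_\xi H(W+\mu_j+\sqrt\delta\,\xi)+Cb\,e^L(\epsilon+n^{-0.04})\\
&\le E_\xi H(W+\sqrt\delta\,\xi)+Cb\,e^L(\epsilon+n^{-0.04}).
\end{align*}
The last term is at most $e^{o(b)}$, since $v$ is bounded, $v\le a$, and $\ln(1/\epsilon)/b\to a$.

If $\delta=0$, the first term is $H(W)\le1$. If $\delta>0$, then at $u=\sqrt\delta\,\xi/(\sigma y)$ Lemma \ref{lem3} gives
$$LU(u)\le\frac{Lu^2}{2d}=\frac{v^2\xi^2}{2y^2}\le\frac{\xi^2}2.$$
So the first term is at most $E_\xi\exp\{\min(L,\xi^2/2)\}\le2\sqrt L+1$. In both cases $(m/n)H(w)\le e^{o(b)}$. As $m/n=e^{-Ab}$, the lower bound in \eqref{eq:H} now gives \eqref{eq:A}.

\emph{Step 4: conclusion.} Insert \eqref{eq:taub} and \eqref{eq:A} into \eqref{eq:end}. Because $\tau=\sigma+o(1)$ and $v$, $D$ are bounded, the terms in $D$ cancel up to $o(1)$:
$$w+\tau\sqrt{2\ln(m/\gamma)}\le\sigma b+w-\sigma v+\eta+o(1).$$
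By the definition of $v$, we have $w-\sigma v\le\max\{W,w-\sigma a\}$. By \eqref{eq:w}, $w\le\max\{W,\sqrt\rho z_\alpha\}+o(1)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lem1}, the true triple satisfies \eqref{P1} on $E_n$ for large $n$. The proof of Theorem \ref{thm1} then shows that a false rejection has probability at most $P(E_n^c)+2\gamma\to0$.

The set $R^*$ is unchanged when $X$ is replaced by $-X$, so it is enough to consider $\mu_j\ge t$. Then $X_j\ge\sigma b+h+W+\sigma Z_j$. By Lemma \ref{lem4},
$$P(j\in R^*)\ge P\Big(h+\sigma Z_j>\max\{0,\sqrt\rho z_\alpha-W-\sigma a\}+2\eta\Big)-P(|W|>K)-P(E_n^c).$$
Let $n\to\infty$, and then $K\to\infty$ and $\eta\to0$.
\end{proof}

The lower bound uses the standard second moment method for a randomly placed coordinate; see Ingster and Suslina (2003).

\begin{lemma}\label{lem5}
Let $R_n$ be as in Theorem \ref{thm3}, and fix $a'\in[0,\infty)$ and $\eta'>0$. Let $\nu_n$ be distributions with $p_n=\nu_n(\{0\})$ satisfying $\ln(1/p_n)/b\to a'$. Let $f_n$ be uniformly bounded probability densities supported in $[0,b-a'-\eta']$. Under a law $Q$, draw $I$ uniformly from $\{1,\dots,n\}$, set $\mu_I=0$, and draw $Z_I$ from $f_n$. Draw the other means from $\nu_n$, and $Z_0$ and the other $Z_j$ from $N(0,1)$, all independently. Then
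$$Q(I\in R_n)\le\alpha+o(1),\qquad Q(R_n\cap\Hn=\{I\})\to0.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem5}]
Let $P$ be the law under which all means are drawn from $\nu_n$ and all $Z_j$ from $N(0,1)$. Given $I=j$, the density of $Q$ with respect to $P$ is
$$\ell_j=\frac{\mathbf 1\{\mu_j=0\}\,f_n(Z_j)}{p_n\,\phi(Z_j)}.$$
Under $P$, the $\ell_j$ are independent with mean one. Since $np_n\phi(b-a'-\eta')=e^{\eta'b+o(b)}$, we have $\ell_j\le n\zeta_n$ for constants $\zeta_n\to0$. The average $\bar\ell$ of the $\ell_j$ thus has variance at most $\zeta_n$. Strong control gives $P(R_n\cap\Hn\ne\emptyset)\le\alpha$, so
$$Q(I\in R_n)\le Q(R_n\cap\Hn\ne\emptyset)=E_P\big[\bar\ell\,\mathbf 1\{R_n\cap\Hn\ne\emptyset\}\big]\le\alpha+\sqrt{\zeta_n}.$$
The events $\{R_n\cap\Hn=\{j\}\}$ are disjoint, so
$$Q(R_n\cap\Hn=\{I\})=\frac1n\sum_{j=1}^nE_P\big[\ell_j\,\mathbf 1\{R_n\cap\Hn=\{j\}\}\big]\le\zeta_n.\qedhere$$
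\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
First let $a<\infty$, so that $k\to\infty$. Fix $\eta>0$ and an integer $J\ge2$, and put $\theta_l=\sigma a+(l+1)\eta$ for $l=1,\dots,J$. Let $\nu$ give mass $k/(2Jn)$ to each $\theta_l$ and the remaining mass to $0$. Draw $I$ uniformly, set $\mu_I=t$, and draw the other means independently from $\nu$. Write $P$ for the resulting joint law. Then $P(\bm\mu\in\Theta(k))\to1$, so
$$\Pi_n(R_n)\le P(I\in R_n,\ R_n\cap\Hn=\emptyset)+o(1),\qquad \Pi_n^+(R_n)\le P(I\in R_n)+o(1).$$
Let $Y=h+\sigma Z_I\sim N(h,\sigma^2)$, so that $X_I=W+\sigma b+Y$. We condition on $Y$ lying in one of the intervals
$$B_0=[-J\eta,-\eta],\qquad B_l=((l-1)\eta,\,l\eta],\quad l=1,\dots,J.$$

Given $Y\in B_0$, write $X_I=W+\sigma Z'$ with $Z'=b+Y/\sigma$. For large $n$, the variable $Z'$ has a bounded density supported in $[0,b-\eta/\sigma]$. If we relabel $I$ as a true null, this is the law $Q$ of Lemma \ref{lem5} with $\nu_n=\nu$ and $a'=0$. The event that $I$ is rejected and no original null is rejected becomes $\{R_n\cap\Hn=\{I\}\}$. Hence
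\begin{equation}\label{eq:B0}
P(I\in R_n\mid Y\in B_0)\le\alpha+o(1),\qquad P(I\in R_n,\ R_n\cap\Hn=\emptyset\mid Y\in B_0)\to0.
\end{equation}

Given $Y\in B_l$ with $l\ge1$, put $W'=W+\theta_l$ and $Z'=b+(Y-\theta_l)/\sigma$. Then
$$X_I=W'+\sigma Z',\qquad X_j=(\mu_j-\theta_l)+W'+\sigma Z_j\quad(j\ne I).$$
For large $n$, the variable $Z'$ has a bounded density supported in $[0,b-a-\eta/\sigma]$. Each shifted mean $\mu_j-\theta_l$ is zero with probability $k/(2Jn)$. This is therefore the law $Q$ of Lemma \ref{lem5} with $a'=a$, except that the common factor $W'$ is $N(\theta_l,\rho)$ instead of $N(0,\rho)$. The common factor is independent of all other variables. By the Neyman--Pearson lemma, an event of $Q$-probability at most $\alpha'$ has probability at most $\Phi(\theta_l/\sqrt\rho-z_{\alpha'})$ after this shift. Thus
\begin{equation}\label{eq:Bl}
P(I\in R_n\mid Y\in B_l)\le\Phi(\theta_l/\sqrt\rho-z_\alpha)+o(1).
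\end{equation}

When $Y\in B_l$ we have $\theta_l\le Y+\sigma a+2\eta$. Summing over the intervals with \eqref{eq:B0} and \eqref{eq:Bl} gives
$$\limsup_{n\to\infty}\Pi_n(R_n)\le E\Big[\mathbf 1\{Y>0\}\,\Phi\Big(\frac{Y+\sigma a+2\eta}{\sqrt\rho}-z_\alpha\Big)\Big]+P(|Y|>J\eta)+P(-\eta<Y\le0).$$
The same bound holds for $\Pi_n^+(R_n)$ after adding $\alpha P(Y<0)=\alpha\Phi(-h/\sigma)$. Let $J\to\infty$ and then $\eta\to0$. The right side tends to $\Gamma(a,h)$.

If $a=\infty$, let $\nu$ be the point mass at $0$, so that $\bm\mu\in\Theta(1)$. Then \eqref{eq:B0} still holds. Bounding the conditional probabilities by one on $\{Y>0\}$ gives both claims with $\Gamma(\infty,h)=P(Y>0)=\Phi(h/\sigma)$.
\end{proof}

\section{Power table}\label{app:table}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Limiting probability of identifying the signal & $\rho=0.2$ & $\rho=0.5$ & $\rho=0.9$\\
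\hline\hline
Bonferroni & 0 & 0 & 0\\ \hline
Hiltunen and Rho, single signal (ordinary power) & 0.72 & 0.41 & 0.09\\ \hline
Optimal power for $a=0$, attained by $R^*$ & 0.77 & 0.50 & 0.15\\ \hline
Optimal power for $a=\infty$, attained by $R^*$ & 0.95 & 0.95 & 0.95\\
\hline
\end{tabular}
\caption{Limits as $n\to\infty$ for $\alpha=0.05$ and $h=\sigma z_{0.05}$. The entries are values of the formulas in Sections \ref{sec:method} and \ref{sec:power}. The third row uses \eqref{eq:gamma0}, whose error here is at most $0.0025$.}\label{tab}
\end{table}

\end{document}
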